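\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{pre}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Suboptimality of the Quantum Entropy for Matrix Mirror Descent with Wigner Noise and Non-increasing Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by Gaussian feedback errors in multi-antenna networks, we study monotone stochastic variational inequalities over $n\times n$ positive semidefinite matrices of unit trace. The oracle returns a sample of the mapping, of spectral norm at most $L$ in mean square, plus a Gaussian Wigner matrix of spectral norm of order $\sigma$. After $T$ iterations, averaged mirror descent with the quantum entropy is known to have expected gap $\mathcal O((L+\sigma)\sqrt{\log n/T})$. We determine how far this bound can be improved. (i) For that method it is tight, until it exceeds the trivial bound $\mathcal O(L)$. This holds for all non-increasing stepsizes and all averaging weights fixed in advance, and also for adaptive ones when $T\le e^{c_0n}$. (ii) The optimal rate is $\min\{L,(L\sqrt{\log n}+\sigma)/\sqrt T\}$, and the same scheme attains it with another distance generating function. The entropy therefore loses a factor of order $\log n$ in iterations when $\sigma\ge L\sqrt{\log n}$. (iii) For the same stepsize rules and $\sigma\ge n^{1/4}L$, we find the exact order of the rate for every power regularizer with exponent $q\in[1/2,2]$. The loss is bounded for fixed $q<1$, logarithmic for the entropy ($q=1$), and polynomial in $n$ for fixed $q>1$.
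\end{abstract}

\section{Introduction}\label{sec:int}
Variational inequalities (VIs) give a common description of convex minimization, saddle-point problems and Nash games \cite{facchinei}. When the decision is a covariance matrix, a natural feasible set is $\X=\{X\in\mathbb S_n^+:\tr X=1\}$. Given a monotone mapping $F:\X\to\mathbb S_n$, the task is to find $X^*\in\X$ with
\begin{equation}\label{eq:VI}
\tr\big(F(X^*)(X-X^*)\big)\ge0\quad\text{for all }X\in\X.
\end{equation}
In a stochastic VI (SVI), $F$ is seen only through unbiased samples $\Phi$. Majlesinasab, Yousefian and Feizollahi \cite{source,sourcelong} proposed the averaging matrix stochastic mirror descent (AM-SMD) method for this problem. It is built on the quantum entropy, and its expected gap after $T$ iterations is $\mathcal O(C\sqrt{\log n/T})$ when $\EX\|\Phi\|_2^2\le C^2$.

No method improves on this bound for all noise distributions, as a standard diagonal example shows. The experiments in \cite{source}, however, use additive Gaussian errors, which are far from diagonal. We ask whether the factor $\log n$ then comes from the analysis, from the algorithm, or from the problem. When the Gaussian errors dominate, we show that it comes from the algorithm.

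\subsection{Motivating Example}
A transmitter with $n$ antennas adjusts its signal covariance matrix using an estimate of the gradient of its throughput \cite{mm16,mbns17,source}. Suppose that the true gradient has spectral norm at most $L$, and that its entries are measured with independent Gaussian errors of standard deviation about $s$. In the real symmetric setting in which \cite{source} carries out its analysis, the error is a Wigner matrix with spectral norm of order $\sigma=s\sqrt n$. For large arrays it dominates the signal.

Let $s\ge L$, and let the target gap $\varepsilon$ be below a small constant times $L$. Our results give the following worst-case iteration counts over monotone mappings, for optimally tuned non-increasing stepsizes:
\[
\underbrace{n^2\,s^2/\varepsilon^2}_{\text{Frobenius norm}},\qquad
\underbrace{n\log n\;s^2/\varepsilon^2}_{\text{quantum entropy}},\qquad
\underbrace{n\,s^2/\varepsilon^2}_{-\tr\sqrt X}.
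\]
Each is exact up to absolute constants, and no method beats the last one. We borrow only the noise model from the application. Our hard instances are not throughput games.

\subsection{Existing methods}
Table~\ref{tbl:comp} compares our bounds with that of \cite{source}. We now review the closest work.

\begin{table*}[t]
\caption{Worst-case expected gap under Assumption~\ref{ass:main} (each rate is capped at $L$)}
\label{tbl:comp}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Scheme & Stepsizes & Range & Rate\\ \hline
\cite{source} & Quantum entropy & constant & all $L,\sigma$ & $\mathcal O((L+\sigma)\sqrt{\log n/T})$\\ \hline
This work & Quantum entropy & best admissible & all $L,\sigma$ & $\Theta((L+\sigma)\sqrt{\log n/T})$\\ \hline
This work & Power $q\in[1/2,2]$ & best admissible & $\sigma\ge n^{(1-q)_+/2}L$ & $\Theta(\sigma\sqrt{R_q/T})$\\ \hline
This work & Entropy and power $1/2$ & constant & all $L,\sigma$ & $\Theta((L\sqrt{\log n}+\sigma)/\sqrt T)$, optimal\\ \hline
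\end{tabular}

\vspace{0.05in}
$R_q=(n^{q-1}-1)/(q-1)$ and $R_1=\log n$. Admissible stepsizes are non-increasing (Definition~\ref{def:adm}).
\end{table*}

\textbf{Mirror descent and exponential learning:} Stochastic mirror descent and its extensions to VIs were developed in \cite{ny,njls,jnt}. Updates based on the quantum entropy appear in \cite{tsuda}, and were applied to noisy MIMO systems in \cite{mm16,mbns17}. The bound of \cite{source} sees the noise only through its spectral norm. For sums of random matrices, such bounds are known to carry an unnecessary logarithm when the summands are far from commuting \cite{bbvh}. This might suggest that a finer analysis of AM-SMD would remove the logarithm. We show that it cannot.

\textbf{Other regularizers:} Power potentials remove a logarithm from the regret of bandit algorithms \cite{ab}. Allen-Zhu, Liao and Orecchia \cite{alo} used their matrix version to the same end in spectral sparsification. Zimmert and Seldin \cite{zs} added a power regularizer to the Shannon entropy in order to separate two terms of a regret bound. Our upper bound combines these ideas with the auxiliary sequence of \cite{njls,source}.

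\textbf{Lower bounds:} Bounds that hold for all methods are classical \cite{ny,abrw}, and they are commonly transferred to matrices by a diagonal embedding \cite{dg}. They cannot separate two algorithms. The closest algorithm-specific result known to us is that of Cheng, Levy and Duchi \cite{cld}, who use linear losses to show that Euclidean methods are suboptimal on $\ell_p$ balls with $p<2$. Recent lower bounds on $\X$ address acceleration under entropy-smoothness \cite{ao} and optimistic methods in one-qubit games \cite{svx}, rather than the effect of noise.

Linear objectives cannot give the bound that we need. If $F$ is constant and the noise is purely Gaussian, AM-SMD with a very large stepsize follows an extreme eigenvector of the averaged samples. Its $t$th iterate then has expected gap $\mathcal O(\sigma/\sqrt t)$, with no logarithm.

Our contributions are the following.

\textit{(i) A lower bound for matrix mirror descent:} The main result is Theorem~\ref{thm:lower}. It covers the entropy and the power regularizers with $q\in[1/2,2]$, under the non-increasing stepsize rules of Definition~\ref{def:adm}. The hard instance is a convex minimization problem. Its gradient reveals a hidden vector only at points where most eigenvalues are of order $1/n$. While the stepsize is large, the noise spreads the spectrum and the vector stays hidden. Once the stepsize is small, the remaining steps are too short to reach it.

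\textit{(ii) Matching upper bounds:} Theorem~\ref{thm:upper} shows that this lower bound is tight when the Gaussian noise dominates. It also gives a regularizer that is minimax optimal under Assumption~\ref{ass:main} for all $n,T,L,\sigma$. Like AM-SMD, it needs one eigendecomposition per iteration.

Section~\ref{sec:alg} describes the schemes and the oracle. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes, and two auxiliary proofs are in the Appendix.

\textbf{Notation.} Throughout, $n\ge2$, $\mathbb S_n$ is the space of real symmetric matrices, and $\mathbb S_n^+$ is its positive semidefinite cone. We write $\ip AB=\tr(AB)$, and $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for the eigenvalues. The spectral, Frobenius and Euclidean norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $|\cdot|$. Scalar functions, such as $u_+=\max\{u,0\}$, act on matrices through their eigenvalues. A GOE matrix is a centered Gaussian $W\in\mathbb S_n$ with $\EX\ip WA^2=2\|A\|_F^2/n$ for all $A\in\mathbb S_n$. Its law is orthogonally invariant, and $\EX\|W\|_2^2$ is of constant order. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

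\section{Algorithm outline}\label{sec:alg}
For $q\in[1/2,2]$, define
\begin{gather*}
\ell_q(u)=\int_1^u z^{q-2}\,dz,\qquad R_q=\ell_q(n),\\
\omega_q(X)=\tfrac1q\tr\big(X\ell_q(nX)\big),
\end{gather*}
with the convention $0\cdot\ell_q(0)=0$. Up to an additive constant, $\omega_1$ is the quantum entropy on $\X$. For $q\ne1$, we have $\omega_q(X)=(n^{q-1}\tr X^q-1)/(q(q-1))$. The function $\omega_q$ is strictly convex on $\X$. Its minimum $0$ is attained at $I/n$, and its maximum $R_q/q$ at the matrices of rank one. Note that $R_1=\log n$ and $R_q\le R_2=n-1$, while $R_q\le1/(1-q)$ for $q<1$.

We use two kinds of distance generating function $\omega$. With each we associate an increasing function $p$, which is the derivative of its scalar profile up to an additive constant:
\begin{align}
\omega&=\omega_q,& p(x)&=\ell_q(nx);\label{eq:pow}\\
\omega&=\nu_1\omega_1+\nu_2\omega_{1/2},& p(x)&=(\nu_1\ell_1+\nu_2\ell_{1/2})(nx).\label{eq:mix}
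\end{align}
Here $\nu_1,\nu_2>0$. Let $\chi$ be the inverse of $p$, extended by zero on $(-\infty,p(0+)]$ if $p(0+)$ is finite. Let $\omega^*(Y)=\max_{X\in\X}\{\ip XY-\omega(X)\}$.

\begin{lemma}\label{lm:map}
For each $Y\in\mathbb S_n$, there is a unique $\mu(Y)\in\mathbb R$ such that $X=\nabla\omega^*(Y)$ equals $\chi(Y-\mu(Y)I)$. In particular,
\begin{equation}\label{eq:kkt}
\lambda_i(Y)-\mu(Y)\le p(\lambda_i(X)),
\end{equation}
with equality if $\lambda_i(X)>0$. Moreover, $|\mu(Y)-\mu(Y')|\le\|Y-Y'\|_2$.
\end{lemma}
\begin{proof}
The gradient is the unique maximizer in the definition of $\omega^*$. Since $\ip XY\le\sum_i\lambda_i(X)\lambda_i(Y)$, the maximization reduces to one over the simplex. Its optimality conditions give the formula, with multiplier $\mu(Y)$. Suppose that $\mu(Y')>\mu(Y)+\|Y-Y'\|_2$. Weyl's inequality then gives $\lambda_i(Y')-\mu(Y')<\lambda_i(Y)-\mu(Y)$ for all $i$. So every positive eigenvalue of $\nabla\omega^*(Y')$ is smaller than the corresponding eigenvalue of $X$. This is impossible, because both traces equal one.
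\end{proof}

Thus $\nabla\omega^*$ is evaluated by one eigendecomposition followed by scalar root finding. We next state the oracle model.

\begin{assumption}\label{ass:main}
Let $L,\sigma>0$.
\begin{itemize}
\item[(a)] $F$ is continuous, and $\ip{F(X)-F(Z)}{X-Z}\ge0$ for all $X,Z\in\X$.
\item[(b)] A query $X_t$ returns $\Phi_t=\Psi(X_t,\xi_t)+\sigma W_t$. The $\xi_t$ are identically distributed, the $W_t$ are GOE matrices, and all of them are independent.
\item[(c)] $\Psi$ takes values in $\mathbb S_n$. For all $X\in\X$, $\EX\Psi(X,\xi_t)=F(X)$ and $\EX\|\Psi(X,\xi_t)\|_2^2\le L^2$.
\end{itemize}
\end{assumption}

We call the oracle \emph{purely Gaussian} if $\Psi(X,\xi)=F(X)$. Under Assumption~\ref{ass:main}, the hypotheses of \cite{source} hold with $C\asymp L+\sigma$.

\begin{algorithm}
\caption{Matrix mirror descent with regularizer $\omega$}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialization}: $Y_0:=0$ and $X_0:=\nabla\omega^*(Y_0)=I/n$.
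\FOR{$t=0,\dots,T-1$}
\STATE Query $X_t$, receive $\Phi_t$, and set
\[
Y_{t+1}:=Y_t-\eta_t\Phi_t,\qquad X_{t+1}:=\nabla\omega^*(Y_{t+1}).
\]
\ENDFOR
\STATE Return a convex combination $\overline X_T=\sum_{t=0}^T\gamma_tX_t$.
\end{algorithmic}
\end{algorithm}

AM-SMD started at $I/n$ is Algorithm~\ref{alg} with $\omega=\omega_1$, non-increasing stepsizes and $\gamma_t\propto\eta_t$. Our lower bound allows more freedom.

\begin{defn}[Admissible rule]\label{def:adm}
A rule for the stepsizes and weights is admissible if $\eta_0\ge\eta_1\ge\dots\ge0$ and one of the following holds.
\begin{itemize}
\item[(A)] All $\eta_t$ and $\gamma_t$ are fixed in advance. They may depend on $n,T,L,\sigma$ and $\omega$.
\item[(B)] $T\le e^{c_0n}$, each $\eta_t$ is a function of $\Phi_0,\dots,\Phi_t$, and the weights are functions of all the observations.
\end{itemize}
Here $c_0$ is a small absolute constant, fixed in Section~\ref{sec:lower}.
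\end{defn}

This includes the last iterate and tail averages, and in case (B) scalar stepsizes of AdaGrad type.

\section{Convergence analysis}\label{sec:conv}
We measure accuracy as in \cite{source}.

\begin{defn}[$G$ function]
For $X\in\X$, let $G(X)=\sup_{Z\in\X}\ip{F(Z)}{X-Z}$.
\end{defn}

Since $\|F\|_2\le L$, we always have $0\le G\le2L$. If $F=\nabla f$ with $f$ convex, then $G(X)\le f(X)-\min_\X f$. Hence a lower bound on $G$ is also one on the optimality gap.

The next lemma bounds the curvature of $\omega^*$ in the worst direction and in a Gaussian direction separately.

\begin{lemma}\label{lm:smooth}
For all $Y,D\in\mathbb S_n$, all $s\in\mathbb R$ and a GOE matrix $W$,
\begin{align}
\omega^*(Y+D)&\le\omega^*(Y)+\ip{\nabla\omega^*(Y)}D+\tfrac\alpha2\|D\|_2^2,\label{eq:S}\\
\EX\,\omega^*(Y+sW)&\le\omega^*(Y)+\tfrac\beta2s^2.\label{eq:N}
\end{align}
Here $(\alpha,\beta)=(2n^{(1-q)_+},4)$ in case \eqref{eq:pow}, and $(\alpha,\beta)=(2/\nu_1,4/\nu_2)$ in case \eqref{eq:mix}.
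\end{lemma}
\begin{proof}
The case $q=2$ follows by letting $q\uparrow2$, since the conjugates then converge uniformly and their gradients converge pointwise. In all other cases, $\chi$ is continuously differentiable, and $\chi'>0$ wherever $\chi>0$. By the implicit function theorem, $\omega^*$ is twice continuously differentiable.

Work in an eigenbasis of $Y$. Let $\Gamma_{ij}$ be the divided difference of $\chi$ at $\lambda_i(Y)-\mu(Y)$ and $\lambda_j(Y)-\mu(Y)$. By the Daleckii--Krein formula \cite[Ch.~V]{bhatia}, the derivative of $\nabla\omega^*$ along $D$ has entries $\Gamma_{ij}(D-\dot\mu I)_{ij}$. Its trace vanishes, which determines $\dot\mu$. Therefore
\begin{align*}
\nabla^2\omega^*(Y)[D,D]&=\sum_{i,j}\Gamma_{ij}D_{ij}^2-\frac{(\sum_i\Gamma_{ii}D_{ii})^2}{\sum_i\Gamma_{ii}}\\
&\le\sum_{i,j}\Gamma_{ij}D_{ij}^2.
\end{align*}
Let $x_i=\lambda_i(\nabla\omega^*(Y))$ and $u_i=nx_i$. If $x_i=x_j=0$, then $\Gamma_{ij}=0$. Otherwise $\Gamma_{ij}\le(x_i-x_j)/(p(x_i)-p(x_j))$, read as $1/p'(x_i)$ when $x_i=x_j$. For $u>u'$,
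\[
\frac{\ell_q(u)-\ell_q(u')}{u-u'}\ge
\begin{cases}u^{q-2},&q\ge1,\\ (u')^{q-1}/u,&q\le1.\end{cases}
\]
The second case follows by integrating $z^{q-2}\ge(u')^qz^{-2}$. So in case \eqref{eq:pow} we have $\Gamma_{ij}\le a_ib_j+a_jb_i$, where
\[
(a_i,b_i)=\begin{cases}(u_i^{2-q}/n,\ 1),&q\ge1,\\ (u_i/n,\ u_i^{1-q}),&q\le1.\end{cases}
\]
The $u_i$ have mean one. By Jensen's inequality, $\sum_ia_i\le1$ and $\sum_jb_j\le n$. Also, $b_j\le n^{(1-q)_+}$. Since $\sum_jD_{ij}^2\le\|D\|_2^2$, and $\EX W_{ij}^2\le2/n$ in every orthonormal basis,
\begin{equation}\label{eq:hess}
\sum_{i,j}\Gamma_{ij}D_{ij}^2\le\alpha\|D\|_2^2,\qquad \EX\sum_{i,j}\Gamma_{ij}W_{ij}^2\le\beta.
\end{equation}
In case \eqref{eq:mix}, $\Gamma_{ij}$ is at most $1/\nu_1$ times the bound for $q=1$, and at most $1/\nu_2$ times the bound for $q=1/2$. This gives \eqref{eq:hess} again.

Both estimates hold at every $Y$. The first gives \eqref{eq:S} by Taylor's theorem. The second gives \eqref{eq:N} through the heat equation
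\[
\tfrac{d}{dr}\EX\,\omega^*(Y+\sqrt rW)=\tfrac12\EX\,\nabla^2\omega^*(Y+\sqrt rW)[W',W'],
\]
where $W'$ is an independent copy of $W$.
\end{proof}

\begin{lemma}\label{lm:err}
Let Assumption~\ref{ass:main} hold, and let $\Omega=\max_\X\omega$. With $\eta_t=\eta>0$ and $\gamma_t=1/T$ for $t<T$,
\[
\EX\,G(\overline X_T)\le\frac{2\Omega}{\eta T}+\eta\Big(\frac52\alpha L^2+\beta\sigma^2\Big).
\]
\end{lemma}
\begin{proof}
Let $F_t=F(X_t)$. Following \cite{njls,source}, let $U_t=\eta\sum_{r<t}(\Phi_r-F_r)$, so that $Y_T+U_T=-\eta\sum_{t<T}F_t$. By monotonicity, and since $\ip ZY\le\omega^*(Y)+\Omega$ for $Z\in\X$,
\begin{align*}
\eta T\,G(\overline X_T)&\le\max_{Z\in\X}\ \eta\sum\nolimits_{t<T}\ip{F_t}{X_t-Z}\\
&\le\eta\sum_{t<T}\ip{F_t}{X_t}+\omega^*(Y_T)+\omega^*(U_T)+2\Omega.
\end{align*}
Let $\EX_t$ denote expectation given the first $t$ rounds. We apply \eqref{eq:N} to $W_t$, and then \eqref{eq:S} to the rest of the increment. Using $\EX_t\|\Psi(X_t,\xi_t)-F_t\|_2^2\le4L^2$, we obtain
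\begin{align*}
\EX_t\,\omega^*(Y_{t+1})&\le\omega^*(Y_t)-\eta\ip{F_t}{X_t}+\tfrac{\eta^2}2(\alpha L^2+\beta\sigma^2),\\
\EX_t\,\omega^*(U_{t+1})&\le\omega^*(U_t)+\tfrac{\eta^2}2(4\alpha L^2+\beta\sigma^2).
\end{align*}
Summing over $t$ and using $\omega^*(0)=0$ proves the claim.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:main} hold, and let $\gamma_t=1/T$ for $t<T$.

(a) With $\omega=\omega_q$, $q\in[1/2,2]$, and a suitable constant stepsize,
\[
\EX\,G(\overline X_T)\le9\sqrt{R_q\big(n^{(1-q)_+}L^2+\sigma^2\big)/T}.
\]
(b) With $\omega$ as in \eqref{eq:mix}, $\nu_1=L\sqrt{T/\log n}$, $\nu_2=\sigma\sqrt T$ and $\eta_t=1$,
\[
\EX\,G(\overline X_T)\le\big(7L\sqrt{\log n}+12\sigma\big)/\sqrt T.
\]
\end{thm}
\begin{proof}
In (a), $\Omega\le2R_q$. The bound of Lemma~\ref{lm:err} is then at most $4R_q/(\eta T)+5\eta(n^{(1-q)_+}L^2+\sigma^2)$, which we minimize over $\eta$. In (b), $\Omega\le\nu_1\log n+4\nu_2$. The bound is then at most $(2\nu_1\log n+8\nu_2)/T+5L^2/\nu_1+4\sigma^2/\nu_2$.
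\end{proof}

\section{Lower bound analysis}\label{sec:lower}
We use two standard facts. The first is Fano's inequality. If $\PP$ and $\QQ$ are probability measures and $\QQ(E)\le\delta$, then
\begin{equation}\label{eq:fano}
\KL(\PP\|\QQ)\ge\PP(E)\log(1/\delta)-H(\PP(E)),
\end{equation}
where $H\le\log2$ is the binary entropy. The second is concentration on the sphere \cite[Ch.~5]{versh}, applied to $v\mapsto|S^{1/2}v|$. If $v$ is a uniform unit vector and $0\preceq S\preceq I$, then
\begin{equation}\label{eq:levy}
\Pr\Big(\sqrt{v^TSv}\ge\sqrt{\tr S/n}+\tfrac1{10}\Big)\le2e^{-c_2n}.
\end{equation}
These facts give a bound for all methods by the usual testing argument (cf.\ \cite{abrw}). The proof is in the Appendix.

\begin{pre}\label{pre:all}
Consider any method that returns $\widehat X\in\X$ after $T$ queries. For each of the following statements, there is an instance of Assumption~\ref{ass:main} with constant $F$ for which it holds.

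(a) The oracle is purely Gaussian, and $\EX\,G(\widehat X)\ge c\min\{L,\sigma/\sqrt T\}$.

(b) $\EX\,G(\widehat X)\ge cL\min\{1,\sqrt{\log n/T}\}$.
\end{pre}

\subsection{The Hard Instance}
Let $n\ge8$ and $k=\lfloor n/8\rfloor$. We measure the spread of a spectrum by
\[
s_k(Y)=\lambda_{k+1}(Y)-\lambda_{n-k}(Y).
\]
We have $s_k(-Y)=s_k(Y)$, and Weyl's inequalities give
\begin{align}
|s_k(Y)-s_k(Y')|&\le2\|Y-Y'\|_2,\label{eq:lip}\\
s_{2k}(Y-Y')&\le s_k(Y)+s_k(Y').\label{eq:weyl}
\end{align}
Let $h$ be the convex non-decreasing function with $h(0)=0$ and $h'(u)=\min\{1,2u_+\}$. For $\Delta>0$ and a vector $v$ that is either a unit vector or zero, define
\begin{align*}
g(X)&=\tfrac1{4n}\|(I-2nX)_+\|_F^2,\\
f_v(X)&=\Delta\Big[h\big(128\,g(X)+v^TXv-\tfrac12\big)-v^TXv\Big].
\end{align*}
The function $g$ is the trace of a convex $C^1$ function of $X$. Hence $f_v$ is convex and $C^1$, and $F_v=\nabla f_v$ is monotone and continuous. Explicitly,
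\begin{equation}\label{eq:Fv}
F_v(X)=-\Delta\big[128\,\theta_v(I-2nX)_++(1-\theta_v)vv^T\big],
\end{equation}
where $\theta_v=h'(128\,g(X)+v^TXv-\frac12)\in[0,1]$. In particular, $\|F_v\|_2\le128\Delta$ on $\X$.

\begin{lemma}\label{lm:inst}
Let $|v|=1$ and $X\in\X$.

(a) For the mapping $F_v$, we have $G(X)\ge\Delta(\frac12-v^TXv)$.

(b) $\|F_v(X)-F_0(X)\|_F\le\Delta(1+256\sqrt n\,\lambda_1(X))$.

(c) If $X=\nabla\omega_q^*(Y)$ and $F_v(X)\ne F_0(X)$, then $s_k(Y)<9$ and $\ell_q(n\lambda_1(X))\le7+2\|Y\|_2$.
\end{lemma}
\begin{proof}
(a) Choose $z\in[0,\frac12]$ so that $Z=(1-z)I/n+zvv^T$ satisfies $v^TZv=\frac12$. Then $g(Z)=0$, so $F_v(Z)=-\Delta vv^T$. Use this $Z$ in the definition of $G$.

(b) This follows from \eqref{eq:Fv}, because $|\theta_v-\theta_0|\le2v^TXv\le2\lambda_1(X)$ and $\|(I-2nX)_+\|_F\le\sqrt n$.

(c) Suppose that $\lambda_{n-k}(X)\le1/(4n)$. Then $g(X)\ge(k+1)/(16n)>1/128$. This gives $\theta_v=\theta_0=1$ and $F_v(X)=F_0(X)$, contrary to the hypothesis. Therefore
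\[
\tfrac1{4n}<\lambda_{n-k}(X)\le\lambda_{k+1}(X)\le\tfrac1{k+1}<\tfrac8n.
\]
For $q\in[1/2,2]$, we have $\ell_q(8)\le7$ and $\ell_q(1/4)\ge-2$. The equality case of \eqref{eq:kkt} gives $s_k(Y)<9$. It also gives $\ell_q(n\lambda_1(X))\le7+\lambda_1(Y)-\lambda_{k+1}(Y)$.
\end{proof}

\subsection{Spreading of the Spectrum}
By Lemma~\ref{lm:inst}(c), the oracle says nothing about $v$ when the dual iterate has a wide spectrum. A Gaussian perturbation is known to spread the eigenvalues of any fixed matrix \cite{apsss}. We need a version that is uniform over the stepsizes, and we prove it in the Appendix.

\begin{lemma}\label{lm:spread}
The following holds if $c_0$ is small enough and $n$ exceeds an absolute constant. Let $W_1,\dots,W_j$ be independent GOE matrices, and write $W(a)=\sum_ra_rW_r$. Let $\mathcal A\subset\mathbb R^j$ be either a ray, or the cone $\{a_1\ge\dots\ge a_j\ge0\}$ with $j\le e^{c_0n}$. Then for each fixed $B\in\mathbb S_n$, with probability at least $1-e^{-c_1n}$, every $a\in\mathcal A$ satisfies
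\[
s_k(B+W(a))\ge|a|\quad\text{and}\quad\|W(a)\|_2\le3|a|.
\]
\end{lemma}

\subsection{The Main Result}
\begin{thm}\label{thm:lower}
Let $n\ge2$, $T\ge1$, $L,\sigma>0$ and $q\in[1/2,2]$. Consider Algorithm~\ref{alg} with $\omega=\omega_q$ and any admissible rule. There is a convex $C^1$ function $f$ with $\|\nabla f\|_2\le L$ on $\X$ such that, for $F=\nabla f$ and the purely Gaussian oracle,
\[
\EX\,G(\overline X_T)\ge c\min\Big\{L,\ \sigma,\ \sigma\sqrt{R_q/T}\Big\}.
\]
\end{thm}
\begin{proof}
Write $R=R_q$. We use a small absolute constant $\kappa\le1/512$ and a large absolute constant $R_*$. If $R<R_*$, the claim follows from Proposition~\ref{pre:all}(a). So assume that $R\ge R_*$, which also gives $n>R_*$. For $R_*$ large enough,
\begin{equation}\label{eq:ell}
\ell_q(\sqrt n)\ge124,\qquad\ell_q(n/10)-\ell_q(100)\ge R/30.
\end{equation}
Indeed, $l=\ell_q(\sqrt n)$ satisfies $R=l(2+(q-1)l)\le l(2+l)$. Also, $\ell_q(100)\le99$, and concavity of $\ell_q$ gives $\ell_q(n/10)\ge R/20$. Set
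\[
m=\Big\lceil\frac TR\Big\rceil,\quad
\Delta=\min\Big\{\frac L{128},\frac{\kappa\sigma}{\sqrt m}\Big\},\quad
\eta_*=\frac{18}{\sigma\sqrt m}.
\]
Draw $v$ uniformly from the unit sphere, and run the algorithm on $F_v$. Let $\tau$ be the first $t<T$ with $\eta_t<\eta_*$, and let $\tau=T$ if there is none. The event $\{t\le\tau\}$ is determined by $\Phi_0,\dots,\Phi_{t-1}$.

\emph{Step 1: large steps rarely see $v$.} Let $d_t=\|F_v(X_t)-F_0(X_t)\|_F$. By Lemma~\ref{lm:inst}(b), $d_t\le257\sqrt n\Delta$ always, and $d_0\le257\Delta$.

Fix $1\le t<T$. Let $j=\min\{t,m\}$ and $a=(\eta_{t-j},\dots,\eta_{t-1})$. Then
\[
Y_t=Y_{t-j}-\sigma\sum_{r=t-j}^{t-1}\eta_rW_r-\sum_{r=t-j}^{t-1}\eta_rF_v(X_r).
\]
By the Cauchy--Schwarz inequality, the last sum has spectral norm at most $128\Delta\sqrt m|a|\le\sigma|a|/4$. Condition on $v$ and on the first $t-j$ rounds, and apply Lemma~\ref{lm:spread} with $B=-Y_{t-j}/\sigma$. We use a ray containing $a$ in case (A), and the monotone cone in case (B). By \eqref{eq:lip}, outside an event of probability $e^{-c_1n}$,
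\begin{equation}\label{eq:good}
s_k(Y_t)\ge\tfrac12\sigma|a|,\qquad\|Y_t-Y_{t-j}\|_2\le\tfrac{13}4\sigma|a|.
\end{equation}

Suppose that \eqref{eq:good} holds. If $m\le t\le\tau$, then $\sigma|a|\ge\sigma\sqrt m\,\eta_*=18$. Hence $s_k(Y_t)\ge9$, and $d_t=0$ by Lemma~\ref{lm:inst}(c).

If instead $t<m$ and $d_t\ne0$, then Lemma~\ref{lm:inst}(c) forces $\sigma|a|<18$. Here $Y_{t-j}=0$, so $2\|Y_t\|_2<117$, and the same lemma gives $\ell_q(n\lambda_1(X_t))<124$. By \eqref{eq:ell}, $\lambda_1(X_t)\le n^{-1/2}$. Lemma~\ref{lm:inst}(b) now gives $d_t\le257\Delta$.

Since $T\le Rm\le nm$ and $n$ is large, we conclude that
\begin{align}
\EX\sum_{t<T}\mathbf 1_{\{t\le\tau\}}d_t^2&\le257^2\Delta^2\big(m+nTe^{-c_1n}\big)\notag\\
&\le2\cdot257^2\kappa^2\sigma^2.\label{eq:dt}
\end{align}

\emph{Step 2: the iterates up to time $\tau$ miss $v$.} Let $\PP$ be the joint law of $v$ and the observations $\Phi_t$ with $t\le\min\{\tau,T-1\}$. Let $\QQ$ be the corresponding law when the oracle uses $F_0$ in place of $F_v$. Under $\QQ$, the observations are independent of $v$. They determine $\tau$ and $X_0,\dots,X_\tau$.

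The divergence between the laws of $A+\sigma W$ and $A'+\sigma W$ is $n\|A-A'\|_F^2/(4\sigma^2)$. The chain rule and \eqref{eq:dt} therefore give
\[
\KL(\PP\|\QQ)\le257^2\kappa^2n/2.
\]
Let $P$ be the spectral projector of $X_\tau$ for the eigenvalues above $100/n$, so that $\tr P\le n/100$. In case (B), let $\mathcal S=\{X_t:t<\tau\}$. In case (A), let $\mathcal S$ consist of the single matrix $\sum_{t<\tau}\gamma_tX_t/\sum_{t<\tau}\gamma_t$, or be empty if the denominator is zero. Consider the event
\[
E=\{|Pv|>\tfrac15\}\cup\{v^TSv>\tfrac14\text{ for some }S\in\mathcal S\}.
\]
Take $c_0\le c_2/2$. By \eqref{eq:levy} and a union bound, $\QQ(E)\le2(1+e^{c_0n})e^{-c_2n}\le e^{-c_2n/4}$. For $\kappa$ small and $R_*$ large, \eqref{eq:fano} then yields
\[
\PP(E)\le\frac{257^2\kappa^2n/2+\log2}{c_2n/4}\le\frac14.
\]

\emph{Step 3: small steps do not travel far.} Let $M=\max_{t\le T}\|\sum_{r<t}W_r\|_2$. Since $\EX\|W\|_2\le3$ for large $n$, Doob's inequality gives $M\le12\sqrt T$ with probability at least $3/4$.

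From time $\tau$ on, the stepsizes are non-increasing and below $\eta_*$. Summation by parts then gives $\|\sum_{r=\tau}^{t-1}\eta_rW_r\|_2\le2\eta_*M$. So if $M\le12\sqrt T$, then for all $\tau\le t\le T$,
\begin{align}
\|Y_t-Y_\tau\|_2&\le128\Delta T\eta_*+24\sigma\eta_*\sqrt T\notag\\
&\le2304\,\kappa R+432\sqrt R\le R/400,\label{eq:move}
\end{align}
again for $\kappa$ small and $R_*$ large.

\emph{Step 4: the later iterates also miss $v$.} With probability at least $1/2$, the event $E$ fails and \eqref{eq:move} holds. Assume this, and fix $t\ge\tau$. Let $P_t$ be the spectral projector of $X_t$ for the eigenvalues that are at least $1/10$.

By Lemma~\ref{lm:map}, $P_t$ is a spectral projector of $Y_t$, for eigenvalues at least $\mu(Y_\tau)-R/400+\ell_q(n/10)$. Likewise, $I-P$ is a spectral projector of $Y_\tau$, for eigenvalues at most $\mu(Y_\tau)+\ell_q(100)$. By \eqref{eq:ell}, these two half-lines are at distance at least $R/40$.

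The Davis--Kahan theorem \cite[Sec.~VII.3]{bhatia} bounds the norm of the product of two such projectors by $\|Y_t-Y_\tau\|_2$ divided by this distance. Thus $\|P_t(I-P)\|_2\le1/10$, and $|P_tv|\le|Pv|+1/10\le3/10$. It follows that
\[
v^TX_tv\le\tfrac1{10}+|P_tv|^2<\tfrac14.
\]
The output is a convex combination of these iterates and of the matrices in $\mathcal S$. Hence $v^T\overline X_Tv\le1/4$, and $G(\overline X_T)\ge\Delta/4$ by Lemma~\ref{lm:inst}(a).

Since $G\ge0$, its expectation is at least $\Delta/8$ on average over $v$, and therefore for some fixed $v$. The bound $m\le2\max\{1,T/R\}$ completes the proof.
\end{proof}

\begin{col}\label{col:rates}
Let $n\ge2$, $T\ge1$ and $L,\sigma>0$. Let $\mathcal E$ be the infimum, over all methods with $T$ queries, of the worst-case expected gap under Assumption~\ref{ass:main}. For $q\in[1/2,2]$, let $\mathcal E_q$ be the same infimum over admissible rules for Algorithm~\ref{alg} with $\omega=\omega_q$. Then
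\begin{align*}
\mathcal E&\asymp\min\big\{L,(L\sqrt{\log n}+\sigma)/\sqrt T\big\},\\
\mathcal E_1&\asymp\min\big\{L,(L+\sigma)\sqrt{\log n/T}\big\}.
\end{align*}
If $\sigma\ge n^{(1-q)_+/2}L$, then $\mathcal E_q\asymp\min\{L,\sigma\sqrt{R_q/T}\}$.
\end{col}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $G\le2L$. The lower bound on $\mathcal E$ is the larger of the two bounds in Proposition~\ref{pre:all}. For $\mathcal E_1$, Proposition~\ref{pre:all}(b) suffices if $T<\log n$. If $T\ge\log n$, we take the larger of that bound and the one in Theorem~\ref{thm:lower}. In the last claim $\sigma\ge L$, so Theorem~\ref{thm:lower} applies directly.
\end{proof}

\begin{rem}
With the purely Gaussian oracle, mini-batches of size $b$ replace $(\sigma,T)$ by $(\sigma/\sqrt b,T/b)$. This leaves $\sigma\sqrt{R_q/T}$ unchanged. Mini-batching therefore does not avoid the lower bound as long as at least $R_q$ updates are made.
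\end{rem}

\section{Conclusion}\label{sec:concl}
Under Wigner noise and admissible stepsize rules, the rate proved in \cite{source} is exact for AM-SMD but not for the problem. When $\sigma\ge L\sqrt{\log n}$, reaching a gap $\varepsilon\le cL$ takes $\Theta(\sigma^2\log n/\varepsilon^2)$ iterations with the quantum entropy. The regularizer \eqref{eq:mix} needs only $\Theta(\sigma^2/\varepsilon^2)$, which is optimal.

Theorem~\ref{thm:lower} does not cover stepsizes that may increase, or regularizers that change during the run. For $q>1$, it concerns the dual-averaging update of Algorithm~\ref{alg}, which differs from projecting after every step. The Lipschitz constant of the hard mapping grows with $n$, so the rates under a dimension-free smoothness assumption also remain open.

\section{Appendix}
\emph{Proof of Proposition~\ref{pre:all}:} Let $F\equiv-\Delta vv^T$ for a random unit vector $v$, so that $G(X)=\Delta(1-v^TXv)$. Let $\PP$ be the joint law of $v$, the observations and $\widehat X$. Let $\QQ$ be this law when $\Delta=0$, and let $E=\{v^T\widehat Xv\ge3/4\}$.

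Suppose that $\QQ(E)\le\delta\le2/3$ and $\KL(\PP\|\QQ)\le\frac12\log(1/\delta)$. Since $H\le0.06$ on $[0.99,1]$, inequality \eqref{eq:fano} forces $\PP(E)<0.99$. Then $\EX\,G(\widehat X)\ge\Delta/400$ for some $v$.

(a) Take $v$ uniform on the sphere. By Markov's inequality and \eqref{eq:levy}, we may take $\delta=\min\{2/3,2e^{-c_2n}\}$, so that $\log(1/\delta)\ge c_3n$. The divergence is $Tn\Delta^2/(4\sigma^2)$. Choose $\Delta=\min\{L,\sigma\sqrt{2c_3/T}\}$.

(b) Take $v$ uniform on the coordinate vectors, so that $\delta=1/n$ is valid. Let $\Psi$ be diagonal with independent entries $\pm L$ and mean $F$. Each query adds at most $(\Delta/L)^2$ to the divergence, and the independent term $\sigma W_t$ cannot increase it. Choose $\Delta=L\min\{1,\sqrt{\log n/(2T)}\}$. \hfill$\blacksquare$

\smallskip
\emph{Proof of Lemma~\ref{lm:spread}:} Let $W'_1,\dots,W'_j$ be independent copies of $W_1,\dots,W_j$, and let $\mathcal T$ be the set of unit vectors in $\mathcal A\times\mathcal A$. For $b=(a,a')\in\mathbb R^{2j}$, put $V(b)=W(a)-W'(a')$. This is a GOE matrix when $|b|=1$.

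Let $\zeta$ denote a standard Gaussian vector. The expected squared norm of its projection onto $\mathcal A$ is $1/2$ for a ray, and at most $\sum_{i\le j}1/i$ for the monotone cone \cite{almt}. So in both cases the Gaussian width $w=\EX\sup_{b\in\mathcal T}\zeta^Tb$ is at most $\sqrt{2+2c_0n}$.

Let $u$ be either $s_{2k}$ or $\|\cdot\|_2$. Both are $2$-Lipschitz for the Frobenius norm. We bound the increments of the centered process $Z_b=u(V(b))-\EX u(W)$ on $\mathcal T$ by an argument of Schechtman \cite{schechtman}. For unit vectors $b$ and $\tilde b$, the matrices $A=V(b+\tilde b)/2$ and $D=V(b-\tilde b)/2$ are independent, and
\[
Z_b-Z_{\tilde b}=u(A+D)-u(A-D).
\]
Given $A$, this is an odd $4$-Lipschitz function of $D$. By Gaussian concentration, it is sub-Gaussian with parameter $\mathcal O(|b-\tilde b|/\sqrt n)$.

Talagrand's comparison inequality \cite[Sec.~8.6]{versh} states that a centered process whose increments are sub-Gaussian with parameter $K|b-\tilde b|$ has expected supremum $\mathcal O(Kw)$. Hence $\EX\sup_{\mathcal T}(\pm Z_b)\le1/50$ for $c_0$ small and $n$ large. Each supremum is a $\sqrt{8/n}$-Lipschitz function of independent standard Gaussians. It therefore exceeds $1/25$ with probability at most $e^{-c_4n}$.

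As $n\to\infty$, we have $\EX\|W\|_2\to2$, and the spectrum of $W$ follows the semicircle law on $[-2,2]$ \cite{agz}. That law has density at most $1/\pi$, so its interquartile range is at least $\pi/2$. Since $2k/n\to1/4$, we get $\EX\,s_{2k}(W)\ge1.55$ for large $n$. Thus, with probability at least $1-2e^{-c_4n}$,
\begin{equation}\label{eq:unif}
s_{2k}(V(b))\ge\tfrac32|b|\quad\text{and}\quad\|V(b)\|_2\le3|b|
\end{equation}
for all $b\in\mathcal A\times\mathcal A$. Taking $b=(a,0)$ gives the second assertion of the lemma.

Let $\rho$ be the probability that $s_k(B+W(a))<|a|$ for some $a\in\mathcal A$. With probability $\rho^2$, this happens for both families of matrices, say at $a$ and at $a'$. For $b=(a,a')$, the matrix $B$ cancels in \eqref{eq:weyl}, and we get
\[
s_{2k}(V(b))<|a|+|a'|\le\sqrt2\,|b|.
\]
This contradicts \eqref{eq:unif}, so $\rho^2\le2e^{-c_4n}$. The lemma follows for large $n$ with $c_1=c_4/3$. \hfill$\blacksquare$

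\end{document}
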